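# Under SETH, the Vavasis–Ye complexity measure cannot be approximated in time $(2-\varepsilon)^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition measure $\bar\chi(A)$ of an $m\times n$ integer matrix governs the iteration bound of the Vavasis–Ye interior-point algorithm. It can be evaluated by inspecting all $\binom nm$ candidate bases, and Tunçel showed that approximating it is NP-hard. We prove that exhaustive inspection has the optimal exponent, assuming the Strong Exponential Time Hypothesis (SETH). Let $m=m(n)$ be efficiently computable, grow in steps of at most one, and lie between $\log n$ and $n-\log n$. Then no algorithm approximates $\bar\chi(A)$ within a factor $2^{\mathrm{poly}(n)}$ in time $\binom nm^{1-\varepsilon}$ times a polynomial in the input size. For $m=\lfloor n/2\rfloor$ this excludes time $(2-\varepsilon)^n$. The same holds for the optimally scaled measure and for the circuit imbalance. The main step is an identical lower bound, for $m\le n/2$, on deciding whether $Ax=b$ has a solution with fewer than $m$ nonzero entries.

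**Key words.** linear programming – condition measure – fine-grained complexity – sparse solutions

## 1. Introduction and preliminaries

We study the constraint matrix of the linear program
$$\min\{c^Tx:\ Ax=b,\ x\ge0\},$$
where $A\in\mathbb Z^{m\times n}$ has rank $m$. Logarithms are to base 2, and $L$ is the bit size of the input. With $B$ ranging over the bases of $A$, put
$$\bar\chi(A):=\max_B\|B^{-1}A\|_2,\qquad \chi(A):=\max_B\|B^{-1}\|_2,\qquad \kappa(A):=\max_B\max_{i,j}|(B^{-1}A)_{ij}|.$$
The first two agree with the usual definitions through weighted least squares [16,17]. The third is the circuit imbalance [5]. We write $\bar\chi^*(A)$ for the infimum of $\bar\chi(AD)$ over positive diagonal matrices $D$.

The algorithm of Vavasis and Ye [19] solves the linear program in $O(n^{3.5}\log(\bar\chi(A)+n))$ iterations. Dadush, Huiberts, Natura and Végh [4] reduced the power of $n$ and replaced $\bar\chi$ by $\bar\chi^*$. They also approximate $\bar\chi(A)$ in polynomial time within a factor $n\bar\chi^*(A)^2$. For factors that depend only on the dimension, Tunçel [17], building on Khachiyan [12], proved the following.

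**Theorem 1 ([17]).** *Unless P = NP, no polynomial-time algorithm approximates $\bar\chi(A)$ within a factor $2^{\mathrm{poly}(n)}$.*

Tunçel was motivated by the observation that the known formulas for $\bar\chi$ all lead to exponential algorithms. Trying every basis takes time $\binom nmL^{O(1)}$. Theorem 1 leaves room for much better. It rests on subset sum, which meet-in-the-middle solves in about the square root of the time of exhaustive search [9]. We show that no such saving is available for $\bar\chi$.

SETH [10] asserts that for every $\varepsilon>0$ there is a $w$ such that satisfiability of $w$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. Call a function $m(n)$ a *shape* if it is computable in time polynomial in $n$ and, for all large $n$,
$$m(n+1)-m(n)\in\{0,1\},\qquad \log n\le m(n)\le n-\log n .$$
Examples are $\lceil\log n\rceil$, $\lfloor\sqrt n\rfloor$, and $\lfloor\alpha n\rfloor$ for rational $0<\alpha<1$.

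**Theorem 2.** *Assume SETH. Fix a shape $m=m(n)$, a number $\varepsilon>0$ and an integer $d\ge3$. No algorithm running in time $O\big(\binom nm^{1-\varepsilon}L^d\big)$ on $m\times n$ integer matrices of rank $m$ distinguishes the two cases*
$$\bar\chi(A)\le2^{n^2}\qquad\text{and}\qquad\bar\chi^*(A)\ge2^{n^d}.$$

**Corollary 1.** *Under the same assumptions, no algorithm with this running time approximates any of $\bar\chi,\bar\chi^*,\kappa,\chi$ within a factor $2^{\mathrm{poly}(n)}$. Nor does one approximate $\log(\bar\chi+n)$ or $\log(\bar\chi^*+n)$ within a factor $\mathrm{poly}(n)$.*

Thus, under SETH, even a polynomial estimate of the Vavasis–Ye iteration bound needs time $2^{n-o(n)}$ in the worst case when $m=\lfloor n/2\rfloor$. We derive Theorem 2 from the following result.

**Theorem 3.** *Assume SETH. Fix a shape $m=m(n)\le n/2$, a number $\varepsilon>0$ and an integer $d\ge 1$. No algorithm decides in time $O\big(\binom nm^{1-\varepsilon}L^d\big)$, for $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, whether $Ax=b$ has a real solution with fewer than $m$ nonzero entries.*

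For $A$ of rank $m$, this problem asks whether some basic solution, feasible or not, is degenerate. It is also a special case of finding a sparsest solution [14], and of best subset regression in any norm.

The closest earlier lower bounds concern fixed sparsity or fixed dimension. Gupte and Vaikuntanathan [8] excluded time $n^{(1-\varepsilon)k}$ for $k$-sparse regression with a residual. They assumed a weighted clique conjecture for least squares, and SETH for certain other norms. For affine degeneracy in fixed dimension, Erickson and Seidel [6] proved a tight bound in a restricted model, and the unrestricted bound is used as a conjecture [13]. The range $m=\Theta(n)$ calls for a different construction. A reduction whose solutions take one column from each of $m$ groups has at most $(n/m)^m<1.45^n$ candidates, so it cannot reach base 2.

We borrow several ideas.

- Packing many Boolean tests into one number by Chinese remaindering, and then enumerating the values of that number, is due to Williams [20] and Chen [2]. See also Saha, Xu and Ye [15].
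- Evaluating a branching program by a determinant goes back to Valiant [18].
- Encoding groups of variables by subsets of a fixed size is standard [3].
- Turning an exact degeneracy into a large condition number by a small perturbation is Khachiyan's idea [12].

The new part is a linear system in which almost unrestricted choices of columns encode truth assignments, and every other choice is provably useless (Lemmas 1 and 3).

Our proof does not cover $\min\{m,n-m\}<\log n$. It also gives no bound for testing whether vectors are in general position, because our matrices have small circuits.

## 2. Review of the ingredients

**Proposition 1.**

*(a) $\kappa(A)\le\bar\chi(A)\le n\kappa(A)$.*

*(b) If $A$ contains an $m\times m$ identity matrix, then $\chi(A)\le\bar\chi(A)\le\|A\|_2\,\chi(A)$.*

*(c) The matrices $[I\,|\,M]$ and $[-M^T\,|\,I]$ have the same $\bar\chi$ and the same $\bar\chi^*$.*

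*Proof.* Parts (a) and (b) follow from the definitions. For (c), $\bar\chi$ depends only on the row space and is unchanged by orthogonal complementation [7]. Scaling a subspace by $D$ scales its complement by $D^{-1}$. □

The next statement is the sparsification lemma [11], in the bounded-occurrence form of [1].

**Proposition 2.** *For every $w$ and $\delta>0$ there is a constant $c$ with the following property. In time $2^{\delta\nu}\mathrm{poly}(\nu)$, a $w$-CNF formula in $\nu$ variables can be written as a disjunction of at most $2^{\delta\nu}$ $w$-CNF formulas in the same variables, in each of which every variable occurs in at most $c$ clauses.*

Let $V(r,s)$ be the $r\times s$ Vandermonde matrix with entry $e^{i-1}$ in row $i$ and column $e$. We allow $r=0$. The matrix $V(1,s)$ is a row of ones.

**Proposition 3.** *Take any $l\le r$ columns of $V(r,s)$. Their first $l$ rows form a nonsingular matrix. The entries of its inverse are multiples of $1/s!$ and have absolute value at most $(s+1)!$.*

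*Proof.* The rows of the inverse are the coefficient vectors of the Lagrange polynomials $\prod_{f\ne e}(X-f)/(e-f)$, where $e$ and $f$ range over the chosen columns. Each denominator divides $(e-1)!\,(s-e)!$. The coefficients of each numerator are bounded by $\prod_f(1+f)\le(s+1)!$. □

A *matching* of a square matrix is a set of positions with one in each row and one in each column.

**Proposition 4.** *Let $\mathcal P$ be a set of positions in a $(k+1)\times k$ matrix. In time $2^{O(k)}$ we can find an integer matrix $W^0$ with support $\mathcal P$ such that every square submatrix having a matching inside $\mathcal P$ is nonsingular. All minors of $W^0$ have absolute value at most $\Omega:=k!\,4^{k(k+1)}$.*

*Proof.* Start from the zero matrix and fill the positions of $\mathcal P$ one at a time, maintaining the property for the filled positions. Consider a square submatrix that contains the new position and has a matching among the filled positions, including the new one. Its determinant is an affine function of the new entry. By induction the constant term or the slope is nonzero, according as the matching avoids or uses the new position. So each such submatrix forbids at most one value. There are fewer than $4^{k+1}$ square submatrices, so some value in $\{1,\dots,4^{k+1}\}$ is allowed. □

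## 3. The main result

We let a basis of a block diagonal matrix encode a truth assignment. The blocks are then coupled so that one linear function of the basic solution becomes a polynomial in the encoded bits. Modulo different primes, this polynomial evaluates different parts of the formula. Its value has so few bits that we can try every possibility. The difficulty is that a sparse solution might take too many columns from one block and too few from another. One further prime rules this out.

Until the end of Lemma 4, fix $w$, $c$ and $0<\delta<1/2$. Let $\Phi$ be a $w$-CNF formula in $\nu$ variables, each occurring in at most $c$ clauses. Let $m,n$ be integers such that
$$\log n\le m\le n/2,\qquad (1+\delta)\nu\le H:=\log\tbinom nm\le2\nu. \tag{1}$$
Asymptotic notation refers to $\nu\to\infty$, with constants depending on $w,c,\delta$. We take $\nu$ large.

We have $m\le m\log(n/m)\le H\le m\log(en/m)\le m(m+2)$ and $H\le n$. Also $\log n\le(1+\log m)\log(n/m)$. Hence
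$$m\to\infty,\qquad m\le2\nu,\qquad \nu\le n,\qquad\log\nu=O(\log m),\qquad \log n=O\!\left(\frac{\nu\log m}{m}\right). \tag{2}$$

Call a multilinear integer polynomial *bounded* if the following are all $O(1)$: its degree, its coefficients other than the constant term, and the number of monomials containing any one variable.

A *layout* consists of the following data.

- There are matrices $S_j\in\mathbb Z^{r_j\times s_j}$, $j=1,\dots,k$, called *blocks*. Each block has a *level* in $\{1,\dots,h\}$. We put $r=\sum r_j$ and $s=\sum s_j$.
- Each block is block diagonal. Its diagonal pieces, called *cells*, are matrices $V(r',s')$ with $r'\le s'$. For a parameter $\sigma\ge1$, every cell has $r'=1$ or $s'\le\sigma$.
- There is a bounded polynomial $F$, each of whose variables is assigned to a block. The variables of any monomial lie in blocks of distinct levels.
- Each variable $z$ in block $j$ has vectors $u^z\in\mathbb Z^{r_j}$ and $v^z\in\mathbb Z^{s_j}$, subject to (3) below.

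Let $C$ be a set of columns, and let $C_j$ be its part in block $j$. Suppose that $C_j$ has at most $r'$ columns in each cell $V(r',s')$. In every cell, invert the matrix given by Proposition 3, and pad with zeros. This gives an $s_j\times r_j$ matrix $M_j=M_j(C)$ such that $M_jS_jx_j=x_j$ whenever $x_j$ is supported on $C_j$. With $\Lambda:=\sigma!$, the matrix $\Lambda M_j$ is integral, and the entries of $M_j$ are at most $(\sigma+1)!$ in absolute value.

A *selection* is a set $C$ with exactly $r'$ columns in each cell $V(r',s')$. For a selection we also have $S_jM_j=I$. We require that
$$z(C):=(v^z)^TM_j(C)\,u^z\in\{0,1\}\quad\text{for every selection }C. \tag{3}$$
We write $F(C)$ for the value of $F$ at the point $(z(C))_z$.

**Lemma 1.** *In time $2^{o(\nu)}$ we can list layouts such that $\Phi$ is satisfiable if and only if $F(C)=0$ for some selection $C$ of some listed layout. Each listed layout satisfies*
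$$r\le m-1,\quad s-r\le n-m-2,\quad h=O(1),\quad k=O(m^{1/4}),\quad\sigma=O(\nu/m^{1/4}),$$
*and each block has at most $m$ cells and $O(\nu/m^{1/4})$ variables.*

*Proof.* The number of violated clauses of $\Phi$ is a bounded polynomial $F_\Phi$. By greedy coloring, the variables of any bounded polynomial can be given $h=O(1)$ levels that are distinct within each monomial. Put
$$\theta=\frac{1+\delta/2}{1+\delta}<1,\qquad g=\lfloor\log(n/2m)\rfloor .$$

*Case 1: $g\ge8/\delta$.* Take $F=F_\Phi$ and $\sigma=1$. Split each level into groups of $g$ variables, allowing one smaller group per level. Give each group a one-row cell whose columns are indexed by the truth assignments to that group. For a variable $z$, let $u^z$ be the unit vector of the row of its cell. Let $v^z$ indicate the columns of that cell in which $z$ is true. Selections then correspond to truth assignments, and $z(C)$ is the value assigned to $z$.

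Since $H\le m(g+4)$, we get $r\le\nu/g+h\le\theta m+h\le m-1$. Also $s\le2^gr<n/2\le n-m$, which gives $s-r\le n-m-2$. Form blocks from $\lceil m^{3/4}\rceil$ cells of the same level, allowing one smaller block per level. Then $k\le m^{1/4}+h$. As $mg\le H\le2\nu$, each block has $O(\nu/m^{1/4})$ variables.

*Case 2: $g<8/\delta$.* Now $\alpha:=m/n$ lies in $[\alpha_0,1/2]$, where $\alpha_0=2^{-2-8/\delta}$. In particular $n=O(\nu)$. Let $\mathcal H$ be the binary entropy function, so that $H\le n\mathcal H(\alpha)$. By Stirling's formula there is an integer $q$, depending only on $\delta$, such that $(1+2/q)\theta<1$ and
$$g':=\left\lfloor\log\binom q{\lfloor\alpha q\rfloor}\right\rfloor\ge\frac{q\,\mathcal H(\alpha)}{1+\delta/2}\qquad\text{for all }\alpha\in[\alpha_0,1/2].$$
Fix a map $\{0,1\}^q\to\{0,1\}^{g'}$ that is already surjective on the strings with $\lfloor\alpha q\rfloor$ ones. Split the variables into $G=\lceil\nu/g'\rceil$ groups of size at most $g'$. Use the map to express each group in terms of $q$ new variables.

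This turns $F_\Phi$ into a bounded polynomial $F$ in $s=qG$ new variables. Every $0/1$ zero of $F$ yields a satisfying assignment. If $\Phi$ is satisfiable, then $F$ has such a zero with exactly $r=\lfloor\alpha q\rfloor G$ ones. From (1) we get $s\le\theta n+q$. Therefore
$$r\le\alpha s\le\theta m+q\le m-1,$$
$$s-r\le(1-\alpha+1/q)s\le(1+2/q)\,\theta\,(n-m)+3q\le n-m-2 .$$

Give levels to the new variables. Split the levels into $k\le m^{1/4}+h$ sets of sizes $s_j\le\sigma:=\lceil s/m^{1/4}\rceil$. For every choice of integers $0\le r_j\le s_j$ with sum $r$, list the layout with $S_j=V(r_j,s_j)$, whose columns are indexed by the variables of the $j$th set. There are at most $(n+1)^k=2^{o(\nu)}$ choices.

Let $u^z$ be the column of $S_j$ indexed by $z$, and let $v^z$ be the unit vector indexed by $z$. If $z\in C$, then $M_ju^z=v^z$, so $z(C)=1$. Otherwise $(v^z)^TM_j=0$, so $z(C)=0$. Thus the selections of the listed layouts give exactly the $0/1$ points with $r$ ones. □

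Fix one of these layouts. Give the extra index $k+1$ the level $h+1$, and write $i\prec j$ when $i$ has a lower level than $j$. We shall choose integer *parameters*
$$\rho_j,u_j\in\mathbb Z^{r_j},\qquad v_j\in\mathbb Z^{s_j},\qquad W\in\mathbb Z^{(k+1)\times k},$$
with $W_{ji}=0$ unless $i\prec j$. For unknowns $x_j\in\mathbb R^{s_j}$, abbreviate
$$\zeta_i:=v_i^Tx_i,\qquad \xi_j:=\sum_iW_{ji}\zeta_i .$$
Given a number $T$, consider the linear system
$$S_jx_j=\rho_j+\xi_ju_j\qquad(j=1,\dots,k), \tag{4}$$
$$\xi_{k+1}=T. \tag{5}$$
It has $r+1$ equations and $s$ unknowns.

The parameters are specified by their residues modulo several primes. A rational number is *$p$-integral* if its denominator is prime to $p$. Congruences modulo $p$ are taken between $p$-integral numbers.

*The primes that read $F$.* Each nonconstant monomial of $F$ shares a block with $O(\nu/m^{1/4})$ others. Greedy coloring therefore splits these monomials into $\ell=O(\nu/m^{1/4})$ batches, such that the monomials of one batch use disjoint sets of blocks. Write
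$$F=F_0+F_1+\dots+F_\ell,$$
where $F_0$ is the constant term and $F_t$ collects the terms of batch $t$. A batch has at most $k$ terms, so $|F_t|\le K$ on $0/1$ points, with $K=O(k)$. Let $p_1,\dots,p_\ell$ be the first $\ell$ primes exceeding $\max\{\sigma,2K\}$.

Consider a term $f\,z_1\cdots z_l$ of $F_t$ whose variables lie in blocks $j_1\prec\dots\prec j_l$, and put $j_{l+1}=k+1$. Modulo $p_t$ we prescribe
$$\rho_{j_1}\equiv f\,u^{z_1},\qquad u_{j_i}\equiv u^{z_i}\ \ (2\le i\le l),\qquad v_{j_i}\equiv v^{z_i},\quad W_{j_{i+1}j_i}\equiv1\ \ (1\le i\le l). \tag{6}$$
These prescriptions do not conflict within a batch. All remaining parameters are zero modulo $p_t$.

*The prime that excludes other supports.* Apply Proposition 4 to the positions $(j,i)$ with $i\prec j$, obtaining $W^0$ and $\Omega$. Put
$$\Gamma=(m+1)(\sigma^2+1),\qquad\Theta=2\Omega\Gamma+1 .$$
Let $p$ be the least prime exceeding $\Theta^{k+1}$ and all the $p_t$. Modulo $p$ we prescribe $W\equiv W^0$ and $v_j\equiv0$. On the rows of the $a$th cell $V(r',s')$ of block $j$, when $r'\ge 1$, we prescribe
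$$u_j\equiv \mathbf e_{r'},\qquad\rho_j\equiv\Theta^j\big(a(\sigma^2+1)\mathbf e_{r'}-\mathbf e_{r'-1}\big)\pmod p. \tag{7}$$
Here the $\mathbf e_i$ are unit vectors, and $\mathbf e_0=0$.

Choose every parameter in $[0,P)$, where $P=p\,p_1\cdots p_\ell$. Then $W_{ji}=0$ unless $i\prec j$, as required. None of the primes divides $\Lambda$. By (2) and Lemma 1,
$$\log P=O(k^3+k\log\nu+\ell\log\nu)=o(\nu),\qquad \log(\sigma+1)!=o(\nu).$$
So all of this can be computed in time $2^{o(\nu)}$, and
$$Y:=\big((k+1)\,n^2P^3\Lambda\,(\sigma+1)!\big)^h=2^{o(\nu)} .$$

Call $T$ a *target* if the following three conditions hold:

- $\Lambda^hT$ is an integer of absolute value at most $Y$;
- $T\equiv0\pmod p$;
- $F_0+\sum_t\tau_t=0$, where $\tau_t$ is the integer in $(-p_t/2,p_t/2]$ congruent to $T$ modulo $p_t$.

The targets can be listed in time $2^{o(\nu)}$.

For a selection $C$, the equations (4) have a unique solution supported on $C$, found level by level. Let $\mathrm{val}(C)$ be the value of $\xi_{k+1}$ at this solution.

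**Lemma 2.** *For a selection $C$, the number $\mathrm{val}(C)$ is a target if and only if $F(C)=0$.*

*Proof.* From $x_j=M_j(\rho_j+\xi_ju_j)$ we get
$$\zeta_j=\alpha_j+\beta_j\xi_j,\qquad\text{where}\quad\alpha_j:=v_j^TM_j\rho_j,\quad\beta_j:=v_j^TM_ju_j. \tag{8}$$
Repeated substitution gives
$$\mathrm{val}(C)=\sum_{l=1}^h\ \sum_{j_1\prec\dots\prec j_l\prec k+1}W_{k+1,j_l}\,\beta_{j_l}W_{j_lj_{l-1}}\cdots\beta_{j_2}W_{j_2j_1}\,\alpha_{j_1}. \tag{9}$$
There are at most $(k+1)^h$ terms. The numbers $\Lambda\alpha_j$ and $\Lambda\beta_j$ are integers of absolute value at most $n^2P^2\Lambda(\sigma+1)!$. Hence $\Lambda^h\mathrm{val}(C)$ is an integer of absolute value at most $Y$. Since every $v_j\equiv0\pmod p$, we have $\mathrm{val}(C)\equiv0\pmod p$.

Modulo $p_t$, a term of (9) vanishes unless its chain is the full chain of blocks of a term $f\,z_1\cdots z_l$ of $F_t$. In that case, by (3) and (6), it is congruent to $f\,z_1(C)\cdots z_l(C)$. So $\mathrm{val}(C)\equiv F_t(C)\pmod{p_t}$. As $p_t>2K$, we get $\tau_t=F_t(C)$. The last condition in the definition of a target therefore reads $F(C)=0$. □

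**Lemma 3.** *Let $T$ be a target. If (4)–(5) has a solution with at most $r$ nonzero entries, then $T=\mathrm{val}(C)$ for some selection $C$.*

*Proof.* Take a solution $x$ with the fewest nonzero entries, and let $C$ be its support. The columns of the whole system indexed by $C$ are linearly independent, so $x$ is rational. All congruences in this proof are modulo $p$.

Call a cell $V(r',s')$ *short* if $C$ has fewer than $r'$ of its columns, and *long* if $C$ has more than $r'$. Let $I_0$ be the set of blocks with a short cell, and $J$ the set of blocks with a long cell. These two sets may intersect. If $I_0=\emptyset$, then $|C|\le r$ forces $C$ to be a selection, and we are done. We assume $I_0\ne\emptyset$ and derive a contradiction.

*Step 1: each block in $I_0$ misses exactly one column.* Suppose that the $a$th cell of block $j$ is short, and let $C'$ be the part of $C$ in this cell. Let $y$ be the coefficient vector of an integer polynomial $\sum_{i=1}^{r'}y_iX^{i-1}$ that vanishes on $C'$, and put $y_0=0$. Multiply the rows of (4) in this cell by $y^T$. The left side vanishes, so
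$$y^T\rho_j+\xi_j\,y^Tu_j=0.$$
By (7),
$$y^Tu_j\equiv y_{r'},\qquad y^T\rho_j\equiv\Theta^j\big(a(\sigma^2+1)y_{r'}-y_{r'-1}\big).$$

A monic polynomial of degree $r'-1$ shows that $\xi_j$ is $p$-integral. If $|C'|\le r'-2$, a monic polynomial of degree $r'-2$ then gives $\Theta^j\equiv0$, which is false. Hence $|C'|=r'-1$. The polynomial $\prod_{e\in C'}(X-e)$ now gives
$$\xi_j\equiv-\Theta^j\gamma_j,\qquad\gamma_j:=a(\sigma^2+1)+\sum_{e\in C'}e\ \in\{1,\dots,\Gamma\}. \tag{10}$$
The last sum lies between $0$ and $\sigma^2$, and $\Gamma<p$. So the residue of $\xi_j$ determines $a$, and block $j$ has only one short cell.

The total shortage is therefore $|I_0|$. The total excess is at least $|J|$. Since $|C|\le r$, we conclude that
$$|J|\le|I_0|. \tag{11}$$

*Step 2: eliminating the blocks outside $J$.* For $j\notin J$ the matrix $M_j(C)$ is defined, and (8) holds with $\alpha_j\equiv\beta_j\equiv0$. For $1\le j\le k+1$ and $i\in J$, define by induction on the level of $j$
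$$\widetilde W_{ji}:=W_{ji}+\sum_{l\notin J}W_{jl}\beta_l\widetilde W_{li},\qquad\xi_j^0:=\sum_{l\notin J}W_{jl}(\alpha_l+\beta_l\xi_l^0),$$
where $l$ ranges over blocks. Then
$$\xi_j=\xi_j^0+\sum_{i\in J}\widetilde W_{ji}\zeta_i,\qquad\xi_j^0\equiv0,\qquad\widetilde W_{ji}\equiv W^0_{ji}, \tag{12}$$
and $\widetilde W_{ji}=0$ unless $i\prec j$. Put $I=I_0\cup\{k+1\}$.

*Step 3: the submatrix $\widetilde W_{IJ}$ has full column rank.* For $j\in J$, the long cell provides a nonzero vector $g_j$ supported on $C_j$ with $S_jg_j=0$. We have $v_j^Tg_j\ne0$, since otherwise $g_j$ would be a dependence among the columns $C$ of the whole system.

Suppose that $\widetilde W_{IJ}\phi=0$ for some $\phi\ne0$. Put $\xi'=\widetilde W\phi$, so that $\xi'_j=0$ for $j\in I$. We construct $x'$, supported on $C$, with $S_jx'_j=\xi'_ju_j$ for every block $j$.

- For $j\notin J$, take $x_j'=\xi_j'M_ju_j$. This works because either $C_j$ is a basis of $S_j$ or $\xi'_j=0$. It gives $v_j^Tx'_j=\beta_j\xi'_j$.
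- For $j\in J$, a solution exists because either $C_j$ contains a basis of $S_j$ or $\xi'_j=0$. Add a multiple of $g_j$ to obtain $v_j^Tx_j'=\phi_j$.

The definition of $\widetilde W$ now gives $\sum_iW_{ji}v_i^Tx_i'=\xi_j'$ for all $j\le k+1$. As $\xi'_{k+1}=0$, the vector $x'$ is a nonzero solution of the homogeneous version of (4)–(5). This contradicts the independence of the columns $C$.

*Step 4: the contradiction.* By Step 3, $\widetilde W_{IJ}$ has a nonsingular $|J|\times|J|$ submatrix. This submatrix has a matching of positions $(j,i)$ with $i\prec j$. By Proposition 4, the same submatrix of $W^0$ has a nonzero determinant, of absolute value at most $\Omega<p$. So the submatrix of $\widetilde W$ has a $p$-integral inverse.

The vector $\xi_I$ is $p$-integral, by (10) and because $\xi_{k+1}=T\equiv0$. By (12), $\zeta_J$ is then $p$-integral, and
$$\xi_I\equiv W^0_{IJ}\,\zeta_J .$$

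The matrix $W^0_{IJ}$ has rank $|J|$, and $|J|<|I|$ by (11). Cramer's rule gives a nonzero integer vector $\omega$ with $\omega^TW^0_{IJ}=0$ and all $|\omega_j|\le\Omega$. If $J\ne\emptyset$, then row $k+1$ of $W^0_{IJ}$ is nonzero, so $\omega_j\ne0$ for some $j\in I_0$. If $J=\emptyset$, take $\omega$ to be a unit vector indexed by a block of $I_0$.

In both cases $\omega^T\xi_I\equiv0$. With (10) and $T\equiv 0$, this gives
$$\sum_{j\in I_0}\omega_j\gamma_j\Theta^j\equiv0 .$$
The integers $\omega_j\gamma_j$ are not all zero, and they have absolute value less than $\Theta/2$. The sum is therefore a nonzero integer of absolute value less than $\Theta^{k+1}<p$. This is a contradiction. □

**Lemma 4.** *In time $2^{o(\nu)}$ we can list systems $Ax=b$ with $A\in\mathbb Z^{m\times(n-3)}$ and $b\in\mathbb Z^m$, whose entries have absolute value $2^{o(\nu)}$, such that $\Phi$ is satisfiable if and only if one of them has a solution with fewer than $m$ nonzero entries.*

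*Proof.* Form (4)–(5) for every listed layout and every target, and multiply (5) by $\Lambda^h$. By Lemmas 1, 2 and 3, $\Phi$ is satisfiable exactly when one of these systems has a solution with at most $r$ nonzero entries.

Add $m-1-r$ new unknowns, each with its own equation setting it equal to 1. There are now $m$ equations, and the threshold $r$ becomes $m-1$. The number of unknowns is $s+m-1-r\le n-3$. Append zero columns to reach $n-3$. □

*Proof of Theorem 3.* Suppose that such an algorithm exists. We may assume $\varepsilon<1$. Put $\delta=\varepsilon/4$, and let $w$ be arbitrary. Given a $w$-CNF formula in $\nu$ variables, apply Proposition 2.

Let $H(n)=\log\binom n{m(n)}$. Choose the least $n$ with $H(n)\ge(1+\delta)\nu$. Since $m(n)-m(n-1)\in\{0,1\}$, we have $H(n)\le H(n-1)+\log n$. Since $\log n\le m(n)\le n/2$, we have $\log n=o(H(n))$. Thus
$$H(n)=(1+\delta+o(1))\nu,$$
and (1) holds for large $\nu$.

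Apply Lemma 4 to each sparsified formula. Append three zero columns to each system and run the assumed algorithm. Each input has size $2^{o(\nu)}$. The total time is at most
$$2^{\delta\nu}\cdot2^{(1-\varepsilon)(1+\delta)\nu+o(\nu)}\le2^{(1-\varepsilon/2+o(1))\nu}.$$
The saving does not depend on $w$, which contradicts SETH. □

*Proof of Theorem 2.* Choose $\delta$ and $n$ as in the preceding proof. Write $m$ for $\min\{m(n),n-m(n)\}$, which leaves the binomial coefficient unchanged. It suffices to decide each system $Ax=b$ of Lemma 4 by polynomially many calls to the assumed algorithm, on inputs of size $n^{O(1)}$.

If $b=0$ or $A$ has rank less than $m$, Gaussian elimination decides the system. So assume that $b\ne0$ and that $A$ has rank $m$. Let $\Delta$ be an upper bound on the absolute values of the $m\times m$ minors of $[A\,|\,I\,|\,b]$. Hadamard's inequality and (2) allow $\log\Delta=o(n^2)$.

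Put $\eta=2^{-2n^d-1}$. For each of the $m$ unit vectors $g$, form the $m\times n$ matrix
$$A_g:=[\,A\ |\ g\ |\ b+g\ |\ b+\eta g\,].$$

Suppose first that $Ax=b$ has no solution with fewer than $m$ nonzero entries. Every $m\times m$ minor of $A_g$ has absolute value at most $2\Delta$. We claim that each nonzero one has absolute value at least $1/2$.

- A minor that avoids the last column is an integer.
- A minor that uses the last column together with $g$ or $b+g$ is an integer, or $1-\eta$ times an integer.
- Any other nonzero minor has the form $\det[A'\,|\,b]+\eta\det[A'\,|\,g]$, where $A'$ consists of $m-1$ independent columns of $A$. The first term is a nonzero integer, because $b$ is not in the span of $A'$. The second has absolute value at most $\eta\Delta\le1/2$.

By Cramer's rule, $\kappa(A_g)\le4\Delta$. Hence $\bar\chi(A_g)\le4n\Delta\le2^{n^2}$ for every $g$.

Suppose next that there is such a solution. Then $b$ lies in the span of a matrix $A'$ of $m-1$ independent columns of $A$. Choose $g$ outside this span. Scale the columns of $A_g$ by any positive diagonal matrix $D$. Let $\lambda$ be the factor applied to $g$ divided by the factor applied to $b+\eta g$.

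In the basis $[A'\,|\,b+\eta g]$, the column $g$ has coefficient $1/\eta$ on $b+\eta g$. So $\bar\chi(A_gD)\ge\lambda/\eta$. On the other hand, $g$ and $b+g$ are independent, so some basis contains both. In that basis,
$$b+\eta g=(b+g)-(1-\eta)g,$$
so $\bar\chi(A_gD)\ge(1-\eta)/\lambda$. Multiplying the two bounds gives
$$\bar\chi^*(A_g)^2\ge\frac{1-\eta}{\eta}\ge2^{2n^d}.$$

Finally, take a basis $B_0$ of $A$ and replace $A_g$ by $B_0^{-1}A_g$. Up to the order of the columns, this is a matrix $[I\,|\,M]$ with entries of absolute value at most $2\Delta$. If $m(n)>n/2$, pass to $[-M^T\,|\,I]$. Then multiply the whole matrix by a common denominator.

By Proposition 1(c), these steps preserve $\bar\chi$ and $\bar\chi^*$. They produce an $m(n)\times n$ integer matrix of full row rank and size $n^{O(1)}$. We answer yes exactly when the assumed algorithm reports $\bar\chi^*\ge2^{n^d}$ for some $g$. In the first case it never does, and in the second it does for the $g$ chosen above. The running time computed in the proof of Theorem 3 again contradicts SETH. □

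*Proof of Corollary 1.* We have $\bar\chi^*\le\bar\chi$, and $d$ in Theorem 2 may be increased at will. This gives the claims for $\bar\chi$, $\bar\chi^*$ and their logarithms. The claim for $\kappa$ follows from Proposition 1(a).

For $\chi$, consider the matrices in the last proof before denominators are cleared. They contain an identity matrix and have norm at most $2n\Delta$. By Proposition 1(b), $\chi\le\bar\chi\le2n\Delta\,\chi$. Clearing denominators divides $\chi$ by a known factor. So an approximation of $\chi$ within $2^{\mathrm{poly}(n)}$ also separates the two cases when $d$ is large enough. □
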